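# A Reciprocal Law for Transformer Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Relative Positional Encoding (RPE) makes attention behave like a sliding window when the series $\sum_t b_t$ of its exponentials converges. Convergence has therefore been proposed as the criterion for length extrapolation. We ask how long the training sequences have to be, on both sides of this criterion. We consider causal softmax transformers of any fixed depth, width and norm bound whose heads share one additive RPE. We measure the worst-case error that can appear on long inputs beyond the error on all inputs of length at most $m$. With $B_m=\sum_{t<m}b_t$, this gap is $1/B_m-1/B_\infty$, up to constant factors in the gap and in $m$. The law holds for every convergent series, for every nonincreasing $b_t=O(1/t)$, and for $b_t=(1+kt)^{-\alpha}$ with $k,\alpha>0$. In the last family, gap $\epsilon$ requires training length $\Theta(\epsilon^{-1/|\alpha-1|})$ if $\alpha\ne1$, and $\exp\Theta(1/\epsilon)$ if $\alpha=1$. For $1/(t\ln t)$ the length is doubly exponential. For the same RPEs we construct random windows that depend on neither the weights nor the text. Perplexity on these short windows controls perplexity at every length, for every data distribution.

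## 1 Introduction

Transformers are routinely run on inputs longer than those they were trained on. Additive RPEs such as ALiBi (Press et al. 2022) and Kerple (Chi et al. 2022) were designed for this purpose. They multiply the attention weight at distance $t$ by a number $b_t$. Qin, Zhong, and Deng (2024) showed that an attention layer is close to a sliding window whenever $\sum b_t<\infty$, and derived a Theoretical Receptive Field (TRF) from the tail of the series. They supported the necessity of convergence by experiments in which $1/t$ and $1/(t\ln t)$ fail to extrapolate. Lian (2026) computes how much attention a fixed window retains under power laws. That work also reports that divergent tails hurt after ordinary training, and that learned exponents approach the boundary value one. Neither work determines the training length that a given RPE requires.

Training lengths have been bounded in other models. Huang et al. (2025) prove length generalization in the limit. Izzo, Nichani, and Lee (2025) simulate long inputs by short ones, a strategy that we follow. They treat one and two layers, with biases that vanish beyond a fixed distance. For two layers without a bias, where their setting meets ours, they obtain length $O(\epsilon^{-3})$. Yang et al. (2026) show that exact length generalization has no computable bound for transformers that can count exactly. They, and Henry, Rizvi-Martel, and Hahn (2026), give bounds at fixed precision, where the model is a finite automaton. These results do not describe a real-valued bias of unbounded range, which is where the series criterion matters.

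We show that the governing quantity is the tail of the *reciprocal* partial sums,
$$\rho(m)=\frac1{B_m}-\frac1{B_\infty},\qquad B_m=\sum_{t<m}b_t .$$
It tends to zero whether or not the series converges. Let $G(m)$ be the largest additional disagreement that two bounded depth-$L$ transformers can have beyond length $m$. Our main result, Theorem 3.9, is
$$\rho(m)\le G(m)\le C_d\,\rho(\lceil m/L\rceil).$$
The lower bound holds for every RPE. The upper bound holds for all convergent RPEs, all nonincreasing RPEs with $b_t=O(1/t)$, and the power laws with positive exponent. In this sense convergence is not necessary: $t^{-1/2}$ needs the same order of training length as $t^{-3/2}$. The two divergent examples tested by Qin et al. need exponential and doubly exponential length. Without positional encoding, we show that the length is $\Theta(\epsilon^{-1}\log^{L-1}(1/\epsilon))$ at every depth.

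The main difficulty is the boundary case. Under $1/t$, all dyadic ranges of distances receive about equal attention, so neither truncating the input nor thinning it uniformly gives a window of bounded size. We show that such attention is close to an average of the values of a martingale on a binary tree. We then shorten the tree by changing the time scale of that martingale.

The gap $G$ concerns models that fit *all* short inputs. For perplexity we prove a separate guarantee, which requires training on the windows constructed here. We do not claim that ordinary training on contiguous text extrapolates under a divergent RPE.

## 2 Preliminary

This section fixes the model and the notion of extrapolation. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or $\ell^2$ norm.

### Relative positional encoding

We identify an RPE with its exponential $b=(b_t)_{t\ge0}$, where $b_t\ge0$ and $b_0=1$. We put $1/B_\infty=0$ if the series diverges. The RPE defines the stochastic matrix
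$$A_{ij}=b_{i-j}/B_i,\qquad 1\le j\le i .$$
We call $b$

- **convergent** if $B_\infty<\infty$;
- **critical** if $b$ is nonincreasing, $b_t=O(1/t)$ and $B_\infty=\infty$;
- a **power RPE** of exponent $\alpha\in[0,1)$ if $\sum_{t\ge1}|b_t-at^{-\alpha}|<\infty$ for some $a>0$.

For $k>0$, Kerple's $(1+kt)^{-\alpha}$ belongs to these families when $\alpha>1$, $\alpha=1$ and $0\le\alpha<1$, respectively.

### Softmax attention

Let $\Sigma$ be a finite vocabulary with at least two tokens, and let $x\in\Sigma^n$. The state $h_i^0\in\mathbb R^d$ is the embedding of $x_i$. Each of the $L$ layers has $H$ heads. A head of layer $\ell$ has its own maps $\mathbf q,\mathbf k,\mathbf v$ and outputs
$$o_i=\frac{\sum_{j\le i}b_{i-j}\exp\big(\mathbf q(h_i^{\ell-1})^\top\mathbf k(h_j^{\ell-1})\big)\,\mathbf v(h_j^{\ell-1})}{\sum_{j\le i}b_{i-j}\exp\big(\mathbf q(h_i^{\ell-1})^\top\mathbf k(h_j^{\ell-1})\big)} .$$
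The state $h_i^\ell$ is a function $F_\ell$ of $h_i^{\ell-1}$ and the $H$ head outputs. The logits are $f(x)=F_{\rm out}(h_n^L)\in\mathbb R^\Sigma$.

Fix $d\ge2$ and $\Lambda\ge2$. The class $\mathcal T$ consists of the models with the following two properties.

- The embeddings and the values of $\mathbf q,\mathbf k,\mathbf v,F_\ell$ lie in the ball of radius $\Lambda$ in $\mathbb R^d$.
- The maps $\mathbf q,\mathbf k,\mathbf v,F_\ell,F_{\rm out}$ are $\Lambda$-Lipschitz, with the maximum norm on logits.

A standard transformer with residual connections, Lipschitz activations and stabilized layer normalization has activations bounded independently of $n$. It therefore belongs to $\mathcal T$ for some $\Lambda$.

Constants $C$ may depend on $b,L,H,\Lambda$, and constants $C_d$ also on $d$. They never depend on the lengths or the vocabulary.

### Definition of length extrapolation

**Definition 2.1.** The *extrapolation gap* is
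$$G(m)=\sup_{f,g\in\mathcal T}\Big(\sup_x\|f(x)-g(x)\|_\infty-\max_{|x|\le m}\|f(x)-g(x)\|_\infty\Big).$$
The *training length* is $m^*(\epsilon)=\min\{m:G(m)\le\epsilon\}$.

Thus $G(m)$ is the smallest number such that, for every $\gamma$, a student within $\gamma$ of its teacher up to length $m$ is within $\gamma+G(m)$ of it at all lengths.

### Windows

For $n>m$, a *window of size $m$* is a map $\varphi:[m']\to[n]$ with $m'\le m$ and $\varphi(m')=n$. The model reads $x\circ\varphi=(x_{\varphi(1)},\dots,x_{\varphi(m')})$ as an ordinary input, at consecutive positions and with the same RPE. Tokens may be repeated or reordered. The sliding window is $\varphi(i)=n-m+i$.

## 3 Training Length Exploration

We first identify an obstruction shared by all RPEs. We then reduce the upper bound to a linear condition on windows, and construct windows for the three families.

### The hypothesis

When content scores vanish, the last token gives itself weight $1/B_n$. Inputs of length at most $m$ never show a value below $1/B_m$.

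**Lemma 3.1.** For every RPE, $G(m)\ge\rho(m)$.

*Proof.* Suppose a coordinate of $h_n^L$ equals $\zeta(x)$, and let $\theta=\min_{|x|\le m}\zeta(x)$. Let $f$ output $\max(\theta-\zeta,0)$ in one logit and zero in the others, and let $g=0$. These models agree up to length $m$, so
$$G(m)\ge\min_{|x|\le m}\zeta(x)-\inf_x\zeta(x).\tag{1}$$
Let $\chi_i$ indicate whether $x_i$ is a designated token. One head with $\mathbf q=\mathbf k=0$ lets the first layer compute $\zeta=1-\chi_n+(A\chi)_n$, and later layers copy it. Always $\zeta\ge1/B_n$, with equality for $\chi=(0,\dots,0,1)$. Now apply (1). ∎

Our hypothesis is that this obstruction is essentially the only one. Sliding windows cannot establish it for a divergent series. Indeed, the last entry of $A\chi$ is $1$ on $1^m$, while on $0^{n-m}1^m$ it is $B_m/B_n\to0$.

### The conditions

For vectors $\Psi_1,\dots,\Psi_n$ and a window $\varphi$, define
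$$\delta_i=\big\|\big(A(\Psi\circ\varphi)\big)_i-(A\Psi)_{\varphi(i)}\big\|,\qquad \mathcal E(\varphi)=\sum_{r=0}^{L-1}(A^r\delta)_{m'} .$$
The defect $\delta$ measures how far the window is from commuting with $A$. Given weights $0<\lambda_\iota\le1$ on the coordinates of $\ell^2$, put $\|y\|_*^2=\sum_\iota y_\iota^2/\lambda_\iota^2$. Note that $\|y\|\le\|y\|_*$.

**Lemma 3.2.** There are weights with $\sum_\iota\lambda_\iota^2\le C_d$ for which the following holds. For all $f,g\in\mathcal T$ and $x\in\Sigma^n$, there are vectors with $\|\Psi_j\|_*\le1$ such that every window satisfies
$$\|f(x)-f(x\circ\varphi)\|_\infty+\|g(x)-g(x\circ\varphi)\|_\infty\le C\,\mathcal E(\varphi).$$

*Proof.* For $z\in\mathbb R^d$ let $\Phi(z)=(z^\gamma/\sqrt{\gamma!})_{\gamma\in\mathbb N^d}$, so that $\langle\Phi(z),\Phi(z')\rangle=e^{z^\top z'}$. Its derivative in a unit direction has squared norm at most $(1+\|z\|^2)e^{\|z\|^2}$. Hence $\Phi$ is bounded and Lipschitz on the ball of radius $\Lambda$, with constants independent of $d$.

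Let $\psi_\ell(h)$ be the direct sum of $\Phi(\mathbf k(h))\otimes(1,\mathbf v(h))$ over the heads of layer $\ell$. After division by $B_i$, the numerator and denominator of each head are contractions of $\sum_jA_{ij}\psi_\ell(h_j^{\ell-1})$ with $\Phi(\mathbf q(h_i^{\ell-1}))$. The denominator is at least $e^{-\Lambda^2}$. Therefore $h_i^\ell$ is a $C$-Lipschitz function of $h_i^{\ell-1}$ and this sum.

Let $\Psi_j$ be the direct sum of $\psi_\ell(h_j^{\ell-1}(x))$ over all layers of both models. Give weight $2^{-|\gamma|}$ to each coordinate with multi-index $\gamma$. Then
$$\sum_\iota\lambda_\iota^2=2LH(d+1)(4/3)^d,\qquad \|\Phi(z)\|_*^2=e^{4\|z\|^2}.$$
Dividing $\Psi$ by a constant $C$ gives $\|\Psi_j\|_*\le1$.

For either model, let $\varepsilon_i^\ell=\|h_i^\ell(x\circ\varphi)-h^\ell_{\varphi(i)}(x)\|$. Then $\varepsilon^0=0$, and entrywise
$$\varepsilon^\ell\le C(\varepsilon^{\ell-1}+A\varepsilon^{\ell-1}+\delta).$$
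Induction gives $\varepsilon^L\le C\sum_{r<L}A^r\delta$. Apply $F_{\rm out}$ at position $m'$. ∎

We will sample windows at random, and then reduce the sampling noise with the following theorem.

> **Prefix balancing** (Kulkarni, Reis, and Rothvoss 2024). For vectors $y_1,\dots,y_T$ of norm at most one in a finite-dimensional Euclidean space, there are random signs such that every prefix sum $X_t=\sum_{i\le t}\pm y_i$ is $10$-subgaussian. In particular, $\mathbb E\langle X_t,\theta\rangle^2\le C_0\|\theta\|^2$ for all $t$ and $\theta$, with an absolute constant $C_0$.

The passage from signs to general choices is the halving argument of Lovász, Spencer, and Vesztergombi (1986). Gong et al. (2026) use related thinning to approximate causal attention.

**Lemma 3.3.** Let $\xi_1,\dots,\xi_K$ be random variables with finite supports, and let $Z_k$ be maps with $\|Z_k(\xi_k)\|_*\le1$. Put $S=\sum_\iota\lambda_\iota^2$. There are jointly distributed $\xi_k'$, each in the support of $\xi_k$, such that for all $i\le j$,
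$$\mathbb E\Big\|\sum_{k=i}^j\big(Z_k(\xi_k')-\mathbb EZ_k(\xi_k)\big)\Big\|\le C\sqrt S .$$

*Proof.* Approximate each law by the uniform law on a list of $2^R$ values from its support, with repetitions. For large $R$, the changes in the means of the $Z_k$ have total norm at most $\sqrt S$.

Suppose the lists have size $2^r$. Pair the entries within each list, and order all pairs by $k$. Apply prefix balancing to the half-differences of the paired vectors, in their span with the norm $\|\cdot\|_*$. From each pair keep the entry that receives a plus sign.

The sum of the first $j$ list means changes by $2^{1-r}X$, where $X$ is one of the signed prefix sums. The functional $y\mapsto y_\iota$ has dual norm at most $\lambda_\iota$, so $\mathbb E\|X\|^2\le C_0S$. Sum over $r=R,\dots,1$, and let $\xi_k'$ be the surviving entry. This proves the claim for $i=1$. Every interval is a difference of two prefixes. ∎

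In the next two subsections, $n>m$ and $\|\Psi_j\|_*\le1$. A random window is *oblivious* if its law depends only on $b,n,m$. Define
$$\omega(m)=\begin{cases}\rho(\lceil m/L\rceil)&\text{if $b$ is convergent},\\ \ln(2B_m)/B_m&\text{if $b$ is critical},\\ m^{\alpha-1}\big(\sum_{t=1}^mt^{-2\alpha}\big)^{1/2}&\text{if $b$ is a power RPE}.\end{cases}$$

### Convergent and power RPEs

The first statement carries the truncation argument of Qin et al. through the layers.

**Proposition 3.4.** If $b$ is convergent, the sliding window satisfies $\mathcal E\le C\omega(m)$.

*Proof.* We have $\delta_i\le2(1-B_i/B_{\varphi(i)})\le2(B_\infty-B_i)$, and also $\delta_i\le2$. Let $M=\lceil m/L\rceil$, and run the Markov chain $A$ from $m$. Each step has length at least $M$ with probability at most $B_\infty-B_M$. After at most $L-1$ shorter steps, the chain is at a position at least $m-(L-1)(M-1)\ge M$. Thus
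$$\mathcal E\le C(B_\infty-B_M)\le CB_\infty^2\,\rho(M).\qquad∎$$

**Proposition 3.5.** Let $b$ be a power RPE. There is an oblivious window with $\mathbb E\mathcal E\le C\omega(m)$. If $\alpha>0$, some window has $\mathcal E\le C_d/B_m$. If $b\equiv1$, some window has $\mathcal E\le C_d\ln^{L-1}(2m)/m$.

*Proof.* Let $\mu_u$ be the probability measure on $(0,u)$ with density $(1-\alpha)u^{\alpha-1}(u-v)^{-\alpha}$ at $v$. For $u\le u'$, this density dominates that of $\mu_{u'}$ on $(0,u)$. Hence
$$\|\mu_u-\mu_{u'}\|_1=2\big((u'-u)/u'\big)^{1-\alpha}.\tag{2}$$
Put $\widetilde A_{ij}=\mu_i((j-1,j])$. This is nondecreasing in $j\le i$, and $\widetilde A_{ii}=i^{\alpha-1}$. Since $\sum_t|b_t-a\int_t^{t+1}v^{-\alpha}dv|<\infty$, we have
$$B_i=\frac{a\,i^{1-\alpha}}{1-\alpha}+O(1),\qquad\sum_j|A_{ij}-\widetilde A_{ij}|\le Ci^{\alpha-1}.\tag{3}$$

For $j<m$, draw independent uniform $U_j\in(j-1,j]$ and set $\varphi(j)=\lceil U_jn/m\rceil$. Set $\varphi(m)=n$. Then $\varphi(i)\ge i$ and $|\varphi(i)m/n-i|\le1$.

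Let $\widetilde\Psi(v)=\Psi_{\lceil vn/m\rceil}$. By scaling, $(\widetilde A\Psi)_l=\int\widetilde\Psi\,d\mu_{lm/n}$. So (2) and (3) place $(A\Psi)_{\varphi(i)}$ within $Ci^{\alpha-1}$ of $\int\widetilde\Psi\,d\mu_i$.

Replace the density of $\mu_i$ by its average on each unit cell. In $L^1$, this costs at most $2i^{\alpha-1}$ on the last cell and, by monotonicity, at most $i^{\alpha-1}$ on all the others together. The mean of $\widetilde\Psi$ on cell $j<m$ is $\mathbb E\Psi_{\varphi(j)}$. Cell $m$ matters only for $i=m$, where it has weight $m^{\alpha-1}$. Thus every possible $\varphi$ satisfies
$$\delta_i\le Ci^{\alpha-1}+\Big\|\sum_{j\le i}\widetilde A_{ij}\big(\Psi_{\varphi(j)}-\mathbb E\Psi_{\varphi(j)}\big)\Big\|.\tag{4}$$
Also, for $0<\theta<1$ with $\theta\le1-\alpha$, (3) and a beta integral give
$$\sum_jA_{ij}j^{-\theta}\le Ci^{\alpha-1}+\int v^{-\theta}\,d\mu_i(v)\le Ci^{-\theta}.\tag{5}$$

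By independence, (4) yields
$$\mathbb E\delta_i\le Ci^{\alpha-1}+\Big(\sum_j\widetilde A_{ij}^2\Big)^{1/2}\le C\omega(i).$$
Here $\omega(i)$ has order $i^{-\min(1/2,1-\alpha)}$, with an additional increasing factor $\sqrt{\ln 2i}$ when $\alpha=1/2$. So (5) proves the first claim.

Next apply Lemma 3.3 to $\xi_j=\varphi(j)$ and $Z_j=\Psi_{\xi_j}$. Summation by parts writes the sum in (4) as a nonnegative combination of interval sums, with total coefficient $i^{\alpha-1}$. The new window therefore has $\mathbb E\delta_i\le C_di^{\alpha-1}$. If $\alpha>0$, use (5) with $\theta=1-\alpha$. If $b\equiv1$, use
$$\frac1i\sum_{j\le i}\frac{\ln^r(2j)}j\le C\,\frac{\ln^{r+1}(2i)}i .$$
In either case choose an outcome whose $\mathcal E$ is at most its mean. ∎

### Critical RPEs

In this subsection $b$ is critical, and positions are counted backwards. Index $1$ is the last token, a window must satisfy $\varphi(1)=1$, and $\mathcal E=\sum_{r<L}(A^r\delta)(1)$. On an input of length $n$,
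$$A\Psi(t)=\frac{\widehat A\Psi(t)}{B_{n-t+1}},\qquad\widehat A\Psi(t)=\sum_{s=t}^nb_{s-t}\Psi(s).$$

A *dyadic interval of level $j$* is a set $\{l2^j,\dots,(l+1)2^j-1\}$. The $k$th *shell* is $J_k=\{2^k,\dots,2^{k+1}-1\}$. Give index $t$ the weight $b_t$, which is positive, and put
$$w_k=\sum_{t\in J_k}b_t,\qquad W_N=\sum_{k<N}w_k,\qquad\widehat w_k=2^kb_{2^k},\qquad\kappa=\max\big(1,\sup_ttb_t\big).$$
Monotonicity gives $\widehat w_k\le2w_{k-1}$ for $k\ge1$, and $\widehat w_0=w_0$. Hence
$$w_k\le\widehat w_k\le\kappa,\qquad\sum_{k<N}\widehat w_k\le3W_N.\tag{6}$$

Let $P_j\Psi(t)$ and $Q_j\Psi(t)$ be the uniform mean and the weighted mean of $\Psi$ on the dyadic interval of level $j$ containing $t$. Let $\overline\Psi_k$ be the weighted mean on $J_k$, and let
$$\langle\Psi\rangle_N=\frac1{W_N}\sum_{k<N}w_k\overline\Psi_k .$$

A moving average and a dyadic average can differ by a constant at each scale. The next lemma shows that these errors do not accumulate over scales. Comparisons of this kind are classical in ergodic theory (Jones et al. 1998).

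**Lemma 3.6.** On square-summable sequences indexed by $\mathbb Z$, scalar or $\ell^2$-valued, define
$$D_j\Psi(t)=\sum_{r\in J_j}b_r\Psi(t+r)-w_jP_j\Psi(t).$$
Then $\sum_{j<k}D_j$ has operator norm at most $C$, for every $k$.

*Proof.* It suffices to treat scalars. The matrix $D_j$ and its transpose both have the following properties.

- Rows sum to zero.
- Entries vanish at distance $2^{j+1}$ or more from the diagonal.
- Absolute row sums are at most $2\kappa$.
- Each column has total variation at most $4\kappa2^{-j}$.

Let $i\le j$, $X\in\{D_i,D_i^\top\}$ and $Y\in\{D_j,D_j^\top\}$. For a column $y$ of $Y$,
$$(Xy)(t)=\sum_sX_{ts}\big(y(s)-y(t)\big).$$
Its absolute value is at most $2\kappa$ times the variation of $y$ within distance $2^{i+1}$ of $t$. Summing over $t$ bounds the absolute column sums of $XY$ by $C2^{i-j}$. Its absolute row sums are at most $4\kappa^2$. Schur's test gives $\|XY\|\le C2^{(i-j)/2}$, and transposition gives the same bound for $YX$.

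The Cotlar–Stein lemma (Stein 1993, Chapter VII) states that if $\|D_i^\top D_j\|$ and $\|D_iD_j^\top\|$ are at most $a_{i-j}^2$, with $a_l\ge0$, then $\|\sum_jD_j\|\le\sum_{l\in\mathbb Z}a_l$. Take $a_l=C2^{-|l|/4}$. ∎

Let $N$ be the largest integer with $2^N-1\le n$. For $t\in J_k$ with $k<N$, define the *tree average*
$$T^P\Psi(t)=\frac1{W_N}\Big(\sum_{j<k}w_jP_j\Psi(t)+\sum_{k\le j<N}w_j\overline\Psi_j\Big).$$
Define $T^Q$ in the same way, with $Q_j$ in place of $P_j$.

**Lemma 3.7.** For any length $n$, any $\Psi$ with $\|\Psi(t)\|\le1$, and $T\in\{T^P,T^Q\}$,
$$\big\langle\|A\Psi-T\Psi\|\big\rangle_N\le\frac C{W_N},\qquad\big\|A\Psi(1)-\langle\Psi\rangle_N\big\|\le\frac C{W_N}.$$

*Proof.* Let $t\in J_k$. The terms of $\widehat A\Psi(t)$ with $s\in J_k$ sum to
$$\Psi(t)+\sum_{j<k}w_jP_j\Psi(t)+\sum_{j<k}D_j(\Psi\mathbf 1_{J_k})(t).$$
By Lemma 3.6 and Cauchy–Schwarz, the norm of the last sum has uniform mean at most $C$ on $J_k$.

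In the terms with $s\ge2^{k+1}$, replace $b_{s-t}$ by $b_s$. This costs at most
$$\sum_{s\ge2^{k+1}}(b_{s-t}-b_s)=\sum_{r=2^{k+1}-t}^{2^{k+1}-1}b_r .$$
The uniform mean of this cost on $J_k$ is at most $2^{-k}\sum_{r<2^{k+1}}rb_r\le2\kappa$. Removing the incomplete shell $J_N$ and inserting $w_k\overline\Psi_k$ costs at most $2\kappa$ more. Hence $\|\widehat A\Psi-W_NT^P\Psi\|$ has uniform mean at most $C$ on $J_k$.

Applying this to the constant sequence $1$ gives the same bound for $|\widehat A1-W_N|$. Now
$$W_N(A\Psi-T^P\Psi)=(\widehat A\Psi-W_NT^P\Psi)+(W_N-\widehat A1)\,A\Psi .$$
The weighted sum of a nonnegative function on $J_k$ is at most $\widehat w_k$ times its uniform mean. So (6) proves the claim for $T^P$.

On a dyadic interval $I\subset J_k$ of level $j$, with average weight $\bar b$,
$$\Big(\sum_{t\in I}b_t\Big)\|Q_j\Psi-P_j\Psi\|=\Big\|\sum_{t\in I}(b_t-\bar b)\Psi(t)\Big\|\le2^j\big(\max_Ib-\min_Ib\big).$$
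Over all such $I\subset J_k$, these bounds sum to at most $2^{j-k}\widehat w_k$. By (6), $\langle\|T^Q\Psi-T^P\Psi\|\rangle_N\le3\kappa/W_N$.

Finally, $\widehat A\Psi(1)=\sum_sb_{s-1}\Psi(s)$ is within $1+\kappa$ of $W_N\langle\Psi\rangle_N$. Normalize as before. ∎

**Proposition 3.8.** Let $b$ be critical. There is an oblivious window with $\mathbb E\mathcal E\le C\omega(m)$, and some window has $\mathcal E\le C_d/B_m$.

*Proof.* Let $K\le N$ be the largest integer with $2^K-1\le m$. The window will have length $2^K-1$. Put $\eta=\kappa/W_K$. Since $B_m\le1+W_K+\kappa$ and $W_K\ge b_1$, we have $\eta\le C/B_m$.

The levels of the long and short trees define two partitions of $[0,1]$,
$$\sigma_j=W_j/W_N\quad(0\le j\le N),\qquad\tau_k=W_k/W_K\quad(0\le k\le K).$$
Both have mesh at most $\eta$. For $u\in[0,1)$, define $j(u)$ by $\sigma_{j(u)}\le u<\sigma_{j(u)+1}$.

**Step 1: the window.** Fix an integer $p\ge0$. On each short shell $J_k$ with $k\le p$, set $\varphi=1$. These shells have total normalized weight at most $(p+1)\eta$.

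For $p<k<K$, split $J_k$ into $2^p$ dyadic intervals of level $k'=k-p$, called *roots*. To each dyadic interval $I$ inside a root we assign a dyadic interval $I^*$ of the long input. We work downwards, with fresh randomness at every draw.

- For a root $I$, draw $U$ uniformly from $[\tau_k,\tau_{k+1})$ and set $I^*=J_{j(U)}$.
- For $I$ of level $i<k'$, choose $I^*$ among the dyadic intervals of level $j(\tau_i)$ inside the interval assigned to its parent, with probability proportional to weight.

This is possible because $j(\cdot)$ is nondecreasing. Since $j(0)=0$, each singleton $\{t\}$ is assigned a singleton $\{\varphi(t)\}$. The window is oblivious, and its restrictions to different roots are independent.

Let $c(t)$ be the index of the shell containing $\varphi(t)$. For $t\in J_k$ we always have
$$|\sigma_{c(t)}-\tau_k|\le(p+1)\eta,\tag{7}$$
and the left side is at most $\eta$ if $k>p$. If $k>p$, then given $c(t)$, the index $\varphi(t)$ has the weighted law on $J_{c(t)}$. Therefore any function $F$ of the long indices satisfies
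$$\frac{w_k}{W_K}\,\mathbb EF(\varphi(t))=\int_{\tau_k}^{\tau_{k+1}}\overline F_{j(u)}\,du\qquad(t\in J_k,\ k>p).\tag{8}$$

**Step 2: separating the errors.** Write $\Theta=\Psi\circ\varphi$. For $t\in J_k$ define
$$e_1(t)=\Big\|\sum_{i<k}\frac{w_i}{W_K}P_i\Theta(t)-\sum_{j<c(t)}\frac{w_j}{W_N}Q_j\Psi(\varphi(t))\Big\|,\qquad e_2(t)=\big\|(A\Psi-T^Q\Psi)(\varphi(t))\big\|.$$
Let $e=e_1+e_2$. Then $0\le e\le4$, and on $J_k$ it depends only on $\varphi|_{J_k}$. Also define
$$V_k=\sum_{k\le i<K}\frac{w_i}{W_K}\big(\overline\Theta_i-\mathbb E\overline\Theta_i\big).$$
We claim that every possible $\varphi$ satisfies
$$\mathcal E(\varphi)\le C\Big((p+1)\eta+\langle e\rangle_K+\|V_0\|+\sum_{k<K}\frac{w_k}{W_K}\|V_k\|\Big).\tag{9}$$

By (8), $\sum_{i\ge k}(w_i/W_K)\mathbb E\overline\Theta_i$ is within $2(p+1)\eta$ of $\int_{\tau_k}^1\overline\Psi_{j(u)}du$. The second sum in $T^Q\Psi(\varphi(t))$ contributes exactly $\int_{\sigma_{c(t)}}^1\overline\Psi_{j(u)}du$. With (7), this gives
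$$\|T^P\Theta(t)-A\Psi(\varphi(t))\|\le e(t)+\|V_k\|+3(p+1)\eta .$$
Lemma 3.7 for the short input now bounds $\langle\delta\rangle_K$ by the right side of (9). Its second estimate, applied to both inputs, gives
$$\delta(1)\le\|\langle\Theta\rangle_K-\langle\Psi\rangle_N\|+C\eta\le\|V_0\|+C(p+1)\eta .$$

For a scalar function $0\le y\le2$ on the short input, the weighted mean of $T^Qy$ on $J_k$ is at most $\overline y_k+\langle y\rangle_K$. Lemma 3.7 therefore yields
$$\langle Ay\rangle_K\le2\langle y\rangle_K+C\eta,\qquad Ay(1)\le\langle y\rangle_K+C\eta .$$
Thus $(A^r\delta)(1)\le C(\langle\delta\rangle_K+\eta)$ for $1\le r<L$. This proves (9).

**Step 3: the error inside a shell.** We show that
$$\mathbb E\langle e\rangle_K\le C(p+1)\eta.\tag{10}$$
The shells with $k\le p$ contribute at most $4(p+1)\eta$. On the other shells, $e_2$ contributes at most $C\eta$, by (8) and Lemma 3.7. It remains to bound $\mathbb Ee_1(t)$ for $t\in J_k$ with $k>p$. Dropping the terms with $k'\le i<k$ costs at most $p\eta$.

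Work inside the root containing $t$, and let $I_i$ be the dyadic interval of level $i$ containing $t$. Let $M_I$ be the weighted mean of $\Psi$ on $I^*$. For $I$ other than the root, put $\Delta_I=M_I-M_{\mathrm{parent}(I)}$.

Each $\Delta_I$ has mean zero given the earlier draws, so these variables are orthogonal in $L^2$. The number $\nu_r=\mathbb E\|\Delta_I\|^2$ depends only on the level $r$ of $I$. The means along one branch form a martingale bounded by one, so $\sum_r\nu_r\le1$. Moreover,
$$P_i\Theta(t)-M_{I_i}=\sum_{r<i}2^{r-i}\sum_{\substack{I\subset I_i\\ I\text{ of level }r}}\Delta_I .$$
Multiply by $w_i/W_K\le\eta$ and sum over $i<k'$. The part coming from level $r$ has $L^2$ norm at most
$$\eta\sum_{i>r}2^{(r-i)/2}\sqrt{\nu_r}\le3\eta\sqrt{\nu_r}.$$
Different levels are orthogonal. Replacing every $P_i\Theta(t)$ by $M_{I_i}$ therefore costs at most $3\eta$ in $L^2$.

Now condition on $c=c(t)$, and put $Y_j=Q_j\Psi(\varphi(t))$ for $j\le c$. Since $\varphi(t)$ has the weighted law on $J_c$, the sequence $Y_c,Y_{c-1},\dots,Y_0$ is a martingale. For $i<k'$ we have $M_{I_i}=Y_{j(\tau_i)}$. We must compare
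$$\sum_{i<k'}(\tau_{i+1}-\tau_i)Y_{j(\tau_i)}\qquad\text{and}\qquad\sum_{j<c}(\sigma_{j+1}-\sigma_j)Y_j .$$
Expand both sums in the orthogonal variables $Y_c$ and $Y_r-Y_{r+1}$, $r<c$. Their squared $L^2$ norms sum to at most one.

The two coefficients of $Y_c$ are $\tau_{k'}$ and $\sigma_c$, which differ by at most $(p+1)\eta$. The coefficient of $Y_r-Y_{r+1}$ in the second sum is $\sigma_{r+1}\le\sigma_c$. In the first sum it is
$$\sum_{i<k':\ \tau_i<\sigma_{r+1}}(\tau_{i+1}-\tau_i)\ \in\ \big[\min(\tau_{k'},\sigma_{r+1}),\ \sigma_{r+1}+\eta\big].$$
These coefficients also differ by at most $(p+1)\eta$. The two sums are therefore within $(p+1)\eta$ in $L^2$. This proves (10).

**Step 4: the error across shells.** For the oblivious window take $p=\lceil\log_2B_m\rceil$. Each root has weight at most $2^{-p}\kappa$, and the roots have total weight at most $W_K$. By independence,
$$\mathbb E\|V_k\|^2\le2^{-p}\kappa/W_K\le C/B_m^2 .$$
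Now (9) and (10) give $\mathbb E\mathcal E\le C\ln(2B_m)/B_m$.

For the second claim take $p=0$. Apply Lemma 3.3 to
$$\xi_k=\varphi|_{J_k},\qquad Z_k=\frac{w_k}{5\kappa}\big(\overline\Theta_k,\overline e_k\big),$$
giving the extra coordinate the weight $\lambda=1$. The shells were independent, so the new restrictions form a possible window. Thus (9) applies to it, with $V_k$ still centered at the original means. Lemma 3.3 gives $\mathbb E\|V_k\|\le C_d\eta$ for every $k$. Its bound on the extra coordinate, together with (10), gives $\mathbb E\langle e\rangle_K\le C_d\eta$. Hence some outcome has $\mathcal E\le C_d\eta\le C_d/B_m$. ∎

### The reciprocal law

**Theorem 3.9.** Let $b$ be convergent, critical, or a power RPE with $0<\alpha<1$. For the class $\mathcal T$ of any depth $L$, and every $m\ge1$,
$$\rho(m)\le G(m)\le C_d\,\rho(\lceil m/L\rceil).$$
In the two divergent cases, $1/B_m\le G(m)\le C_d/B_m$.

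*Proof.* The lower bound is Lemma 3.1. Given $f,g$ and an input $x$ longer than $m$, take $\Psi$ from Lemma 3.2 and a window from Proposition 3.4, 3.5 or 3.8. Then
$$\|f(x)-g(x)\|_\infty\le\|f(x\circ\varphi)-g(x\circ\varphi)\|_\infty+C\mathcal E(\varphi),$$
and $x\circ\varphi$ has length at most $m$. ∎

The oblivious windows give a guarantee for perplexity that needs no teacher. Let $(x,y)$ be a random context and next token. The law is arbitrary, and the length of $x$ may be random and unbounded. Put
$$\ln\mathrm{ppl}(f)=-\mathbb E\ln\mathrm{Softmax}(f(x))_y .$$
Define $\mathrm{ppl}^{\rm win}_m(f)$ in the same way, after replacing each context longer than $m$ by $x\circ\varphi$ for a freshly drawn oblivious window.

**Theorem 3.10.** Let $b$ be convergent, critical, or a power RPE. For every $f\in\mathcal T$ and every $x$ longer than $m$, the oblivious window satisfies
$$\mathbb E\|f(x)-f(x\circ\varphi)\|_\infty\le C\omega(m),$$
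with $C$ independent of the width and the vocabulary. For every law of $(x,y)$,
$$|\ln\mathrm{ppl}(f)-\ln\mathrm{ppl}_m^{\rm win}(f)|\le2C\omega(m).$$
If $f$ minimizes $\ln\mathrm{ppl}_m^{\rm win}$ over a subset of $\mathcal T$ to within $\gamma$, then it minimizes $\ln\mathrm{ppl}$ over that subset to within $\gamma+4C\omega(m)$.

*Proof.* The first bound follows from Lemma 3.2 and the three propositions. The second holds because cross-entropy is $2$-Lipschitz in the maximum norm of the logits. For the last claim, apply the second bound to $f$ and to any competitor. ∎

### Theoretical receptive field

Define $n_{\rm rec}(\epsilon)=\min\{m:\rho(m)\le\epsilon\}$. For the RPEs of Theorem 3.9,
$$n_{\rm rec}(\epsilon)\le m^*(\epsilon)\le L\,n_{\rm rec}(\epsilon/C_d).$$
For a convergent series, $\rho(m)$ is within a factor $B_\infty$ of the relative tail $1-B_m/B_\infty$. So $n_{\rm rec}$ is the TRF of Qin et al., up to a constant factor in $\epsilon$, and their TRF is a necessary training length as well as a sufficient one. The reciprocal form remains finite when the series diverges.

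Table 1 evaluates it by comparing sums with integrals. The last row is proved in Section 4.

| $b_t$ | Series | Training length $m^*(\epsilon)$ |
|---|---|---|
| $e^{-kt}$ (ALiBi) | converges | $\Theta(\ln(1/\epsilon))$ |
| $e^{-\ln^2(1+t)}$ (Type 2 of Qin et al.) | converges | $\exp\big((1+o(1))\sqrt{\ln(1/\epsilon)}\big)$ |
| $(1+kt)^{-\alpha}$, $\alpha>1$ (their Type 1 has $\alpha=2$) | converges | $\Theta(\epsilon^{-1/(\alpha-1)})$ |
| $1/((1+t)\ln^2(e+t))$ | converges | $\exp\Theta(1/\epsilon)$ |
| $1/((1+t)\ln(e+t))$ | diverges | $\exp\exp\Theta(1/\epsilon)$ |
| $1/(1+kt)$ | diverges | $\exp\Theta(1/\epsilon)$ |
| $(1+kt)^{-\alpha}$, $0<\alpha<1$ | diverges | $\Theta(\epsilon^{-1/(1-\alpha)})$ |
| $1$ (no positional encoding) | diverges | $\Theta(\epsilon^{-1}\ln^{L-1}(1/\epsilon))$ |

*Table 1: Training length as $\epsilon\to0$, for fixed $k>0$ and fixed $\alpha,L,H,d,\Lambda$.*

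## 4 Validation of Sharpness

Two logarithmic factors appeared in our upper bounds: one for $b\equiv1$, and one for critical RPEs when the constant may not depend on the width. We show that neither can be removed in general.

**Validating the depth factor.** The next result also shows that the upper bound of Theorem 3.9 cannot extend to every nonincreasing RPE.

**Theorem 4.1.** If $b\equiv1$, then $G(m)=\Theta(\ln^{L-1}(2m)/m)$ for fixed $L,H,d,\Lambda$.

*Proof.* The upper bound follows from Lemma 3.2 and Proposition 3.5. For $L=1$, the lower bound is Lemma 3.1.

For $L\ge2$, embed the tokens as $\chi_i=\pm1$, using both signs, and compute $\zeta=(A^{L-1}|A\chi|)_n$. Parity forces $|(A\chi)_i|\ge1/i$ at odd $i$. Averaging $L-1$ times gives $\zeta=\Omega(\ln^{L-1}(2n)/n)$ on every input of length $n$. Hence $\min_{|x|\le m}\zeta=\Omega(\ln^{L-1}(2m)/m)$. On alternating inputs $|(A\chi)_i|\le1/i$, so $\zeta\to0$ as $n\to\infty$. Apply (1). ∎

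**Validating the width-free rate.** At $1/t$, allowing the model to grow costs exactly a factor $\ln\ln m$.

**Theorem 4.2.** Let $b_t=1/(1+t)$, and fix $L\ge2$, $H$ and $\Lambda$. As $m\to\infty$, the supremum of $G(m)$ over all widths and finite vocabularies is $\Theta(\ln\ln m/\ln m)$.

*Proof.* The upper bound follows by applying Theorem 3.10 to $f$ and $g$.

For the lower bound, embed the tokens as orthonormal vectors $\chi(t)$, and count positions backwards. The first layer computes $u=A\chi$, and stores $\|u(t)\|$ and $y(t)=\langle u(t),\chi(t)\rangle$. The second computes
$$\zeta=\|u(1)\|+\max\big(\tfrac12-Ay(1),0\big).$$
These maps are bounded by $2$ and are $2$-Lipschitz on the relevant convex sets, and they extend by projection.

Let $B=B_n$. Then $\|u(1)\|^2=B^{-2}\sum1/(st)$, where the sum is over pairs with $\chi(s)=\chi(t)$. We have $B-B_{n-t+1}\le1$ for $t\le n/2$, and $\sum_{n/2<t\le n}1/t\le1$. Hence
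$$Ay(1)\le\frac CB+\frac1{B^2}\sum_{\substack{t\le s\\ \chi(s)=\chi(t)}}\frac1{t(s-t+1)} .$$
Put $r=\sqrt B$. Pairs with $s-t+1>t/r$ satisfy $s\le2r(s-t+1)$, so they contribute at most $2r\|u(1)\|^2$. Since $\ln n\le B$, the other pairs contribute at most
$$\frac1{B^2}\sum_{r\le t\le n}\frac{1+\ln(t/r)}t\le\frac{(B-\ln r)^2}{2B^2}+\frac CB\le\frac12-\frac{\ln B}{4B}+\frac CB .$$
Thus either $\|u(1)\|>B^{-3/4}$, or $\frac12-Ay(1)\ge(\frac14\ln B-C)/B$. Also $\|u(1)\|\ge1/B$ always, which covers bounded $B$. So $\zeta=\Omega(\ln(2B_m)/B_m)$ on all inputs of length at most $m$, uniformly in the vocabulary.

Now take $n=2^N-1$ and fill each shell $J_k$ with its own token. Then $B_n=N\ln2+O(1)$ and $\|u(1)\|^2\le N/B_n^2\to0$. Moreover,
$$Ay(1)\ge\frac1{B_n^2}\sum_{k<N}\sum_{t\in J_k}\frac{\ln(2^{k+1}-t)}t\ge\frac1{B_n^2}\sum_{k<N}\big(k\ln^22-1\big)\longrightarrow\frac12 .$$
Hence $\zeta\to0$ as $N\to\infty$. Apply (1) with a vocabulary of $N$ tokens and let $N$ grow. ∎

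## 5 Conclusion

Convergence of the RPE series decides whether a sliding window can stand in for a long input. For convergent RPEs, critical RPEs and power RPEs of positive exponent, the worst-case training length is decided by the rate at which $1/B_m$ converges. It is polynomial for power laws on either side of $1/t$, and exponential at $1/t$. Each of these RPEs also has a window on which short-context perplexity controls long-context perplexity.

The results assume a single RPE shared by all heads and content scores bounded independently of length. Our constants grow exponentially with the depth and with $\Lambda^2$, and $C_d$ also with the width, so the theorems give orders of growth and not numerical prescriptions. We have not treated models that mix heads from different families.
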